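# Variance Analysis of Linear SIMO and MIMO Models with Estimated Common Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample covariance of the estimated frequency response of a stable minimal system with $m$ outputs, $p$ inputs and known order $n$, when the poles are estimated along with all other parameters. For white, possibly spatially correlated, inputs and noise we obtain a closed form that is exact at every order. For Lipschitz positive definite spectra it holds up to a logarithmic remainder. For distinct poles we then show that the covariance equals $1/m+1/p$ times the pole density times the noise-to-signal matrix, up to an explicit remainder. If $m$, $p$ and the spectra are fixed, the poles lie in a fixed disc of radius less than one, and the mode shapes are drawn independently from bounded densities on the unit ball, the relative error is $O(\log n/n)$ with probability at least $1-1/n$. In this regime, a second sensor asymptotically removes one quarter of the variance of a single-input model, whatever its fixed noise level.

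## 1 Introduction

Whoever plans an identification experiment must decide how many points of the system to measure and to excite. Everitt et al. (2015) asked whether an extra sensor improves the estimate of a given transfer function, and by how much. They answered the question for single-input multi-output (SIMO) models whose modules are expanded in a common orthonormal basis, so that the poles are shared and known. In that setting a sensor helps only through noise correlation, and only if its module has fewer parameters than the target module.

In vibration testing, power systems and process control, the outputs share poles because they are measured on the same plant. These poles are seldom known. The usual model is therefore a state-space model of order $n$ with all matrices estimated. Every sensor then carries information about every module, and the purpose of this paper is to quantify that information.

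The classical tool for such questions is the approximation
$$
\operatorname{Cov}\operatorname{vec}\hat G(e^{j\omega})\approx \frac nN\,\Phi_u^{-T}(\omega)\otimes\Phi_v(\omega), \tag{1}
$$
where $N$ is the sample size and $\Phi_u,\Phi_v$ are the input and noise spectra (Yuan and Ljung, 1984; Ljung, 1985; Zhu, 1989). It concerns black-box structures with a large number $n$ of lags in each entry, and it predicts no gain from additional sensors.

For scalar models with poles $a_1,\dots,a_n$, it has been refined by means of the *pole density*
$$
\kappa(\omega)=\sum_{k=1}^n\frac{1-|a_k|^2}{|e^{j\omega}-a_k|^2}. \tag{2}
$$
The factor $n$ becomes $\kappa$ when the poles are fixed and $2\kappa$ when they are estimated, and for suitable spectra the resulting expressions are exact (Ninness et al., 1999; Xie and Ljung, 2001; Ninness and Hjalmarsson, 2004; Ivanov et al., 2008).

Less is known about multivariable models. Gevers et al. (2006) gave conditions under which an additional input helps, and Ramazi et al. (2014) obtained exact expressions for multi-input single-output (MISO) models with fixed bases. Agüero et al. (2012) derived constraints on frequency integrals of the covariance. For state-space and vector ARMAX models, the Cramér–Rao bound can be computed from augmented Lyapunov equations or Sylvester-type matrices (Söderström, 2006; Klein and Spreij, 2010; He et al., 2025). Sun et al. (2023) gave lower bounds on the errors of pole estimates. We are not aware of a multivariable counterpart of the $2\kappa$ formula for state-space models, either exact or for high order.

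### 1.1 Contribution of this paper

Consider two sensors observing one unknown pole:
$$
y_i(t)=\frac{\theta_i}{q-a}\,u(t)+e_i(t),\qquad i=1,2.
$$
Let $u,e_1,e_2$ be independent and white, with variances $\sigma^2,\lambda_1,\lambda_2$, and put $\gamma_i=\theta_i^2/\lambda_i$. Then
$$
\operatorname{AsVar}\hat G_1=\frac{\lambda_1\kappa}{\sigma^2}\Big(1+\frac{\gamma_1}{\gamma_1+\gamma_2}\Big). \tag{3}
$$
The second sensor helps even though the noises are uncorrelated and the orders are equal. Its value depends on its signal-to-noise ratio, so a poor sensor is worth little.

We show that this last conclusion is special to low orders. For most systems of high order, the fraction in (3) is replaced by $1/2$, regardless of the noise levels. The contributions are as follows.

- We give the exact covariance of the frequency response for every stable minimal system with white input and noise, in terms of two $n\times n$ Gramians. For SIMO models this yields a necessary and sufficient condition for a sensor to improve a module of full order. The formula extends to innovation models, also under feedback from the predictor state with white excitation.
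- For systems with distinct poles and Lipschitz positive definite spectra, we bound the error in
$$
\operatorname{Cov}\operatorname{vec}\hat G(e^{j\omega})\approx\Big(\frac1m+\frac1p\Big)\frac{\kappa(\omega)}{N}\,\Phi_u^{-T}(\omega)\otimes\Phi_v(\omega). \tag{4}
$$
The bound holds at every order and has explicit constants. It grows only logarithmically with the imbalance between the channels and with the reciprocal of an index that measures degeneracy of the mode shapes.
- We show that for random mode shapes this index is, with high probability, at least an inverse polynomial in $n$. This gives the relative error $O(\log n/n)$ stated in the abstract. An example shows that the dependence on the channel imbalance is optimal up to a constant.

Section 2 states the problem and Section 3 the main results. Section 4 compares sensors with actuators, and Section 5 treats colored spectra and feedback. Section 6 contains the example and Section 7 concludes. Longer proofs are in the appendices.

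## 2 Problem Statement

The data are generated by
$$
y(t)=G(q)u(t)+v(t),\qquad G(z)=C(zI-A)^{-1}B, \tag{5}
$$
with $y(t)\in\mathbb R^m$, $u(t)\in\mathbb R^p$ and $A\in\mathbb R^{n\times n}$. A matrix is called stable if its eigenvalues lie in the open unit disc. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{cond}M=\|M\|\|M^{-1}\|$.

**Assumption 1.** The realization $(A,B,C)$ is minimal and $A$ is stable. The processes $u$ and $v$ are independent, stationary and zero mean, with continuous positive definite spectra. The noise is $v=H(q)e$, where $H$ is monic, stable and stably invertible, and $e$ is white. The model set consists of all stable strictly proper transfer matrices of McMillan degree $n$. The filter $H$ is known, or belongs to a noise model parametrized independently of $G$.

Throughout, $\omega_0$ is the frequency of interest, and
$$
\zeta=e^{j\omega_0},\qquad \kappa=\kappa(\omega_0),\qquad d=\min_k|\zeta-a_k|,
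$$
where $a_1,\dots,a_n$ are the eigenvalues of $A$.

### 2.1 Prediction error estimate

Put $O(z)=C(zI-A)^{-1}$ and $R(z)=(zI-A)^{-1}B$. The model set is a manifold of dimension $n(m+p)$. The complex span of its tangent space at $G$ is
$$
\mathcal T=\{OX_1R+OX_2+X_3R\}, \tag{6}
$$
where $X_1,X_2,X_3$ range over complex matrices of the sizes of $A,B,C$; see Helmke and Fuhrmann (1998). We equip $\mathcal T$ with the Hilbert norm
$$
\|f\|_W^2=\frac1{2\pi}\int_{-\pi}^{\pi}(\operatorname{vec}f)^*\,W\operatorname{vec}f\,d\omega,\qquad W=\Phi_u^T\otimes\Phi_v^{-1}. \tag{7}
$$

Under the usual regularity conditions, the optimally weighted prediction error estimate is asymptotically normal (Ljung and Caines, 1979). Its covariance in local coordinates is the inverse Gram matrix, in (7), of the derivatives of $G$. For Gaussian noise this is the Cramér–Rao bound. Hence the limit distribution of $\sqrt N\operatorname{vec}(\hat G-G)(\zeta)$ has covariance
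$$
\operatorname{AsCov}\hat G=\sum_k\operatorname{vec}f_k(\zeta)\,\big(\operatorname{vec}f_k(\zeta)\big)^*, \tag{8}
$$
where $\{f_k\}$ is any orthonormal basis of $\mathcal T$ (Ninness and Hjalmarsson, 2004; Hjalmarsson and Mårtensson, 2011). All our results concern this matrix. Its diagonal entries are denoted by $\operatorname{AsVar}$.

### 2.2 The introductory example

In Section 1.1, $\mathcal T$ is spanned by the two coordinate vectors divided by $z-a$, and by $\theta/(z-a)^2$. The functions
$$
\mathcal B_1=\frac{\sqrt{1-a^2}}{z-a},\qquad \mathcal B_2=\frac{1-az}{z-a}\,\mathcal B_1
$$
are orthonormal, and both have squared modulus $\kappa$ at $\zeta$. An orthonormal basis of $\mathcal T$ is
$$
\frac{\mathcal B_1}{\sigma}\begin{bmatrix}\sqrt{\lambda_1}\\0\end{bmatrix},\qquad
\frac{\mathcal B_1}{\sigma}\begin{bmatrix}0\\ \sqrt{\lambda_2}\end{bmatrix},\qquad
\frac{\mathcal B_2}{\sigma\sqrt{\gamma_1+\gamma_2}}\begin{bmatrix}\theta_1\\ \theta_2\end{bmatrix},
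$$
and (8) gives (3). Each sensor has one basis function of its own. The third, which accounts for the pole, is shared.

### 2.3 Review of the geometry of the asymptotic variance

Expanding $f$ in the basis in (8) shows that, for every vector $x$,
$$
x^*(\operatorname{AsCov}\hat G)x=\max_{0\ne f\in\mathcal T}\frac{|x^*\operatorname{vec}f(\zeta)|^2}{\|f\|_W^2}
=\max_{f\in\mathcal T}\big\{2\operatorname{Re}x^*\operatorname{vec}f(\zeta)-\|f\|_W^2\big\}. \tag{9}
$$

For a stable observable pair $(A,C)$, possibly complex, and a Hermitian $\Lambda>0$, define
$$
\Delta(A,C,\Lambda)=O(\zeta)Q^{-1}O(\zeta)^*,\qquad Q=A^*QA+C^*\Lambda^{-1}C. \tag{10}
$$
This matrix does not depend on the state coordinates.

It is convenient to use the variable $s=1/z$, with $s_0=1/\zeta$, so that $O=sC(I-sA)^{-1}$. Let $\mathcal H^2$ be the Hardy space of $\mathbb C^m$-valued functions on $|s|<1$, and let
$$
\xi_k=\bar a_k,\qquad \beta_k(s)=\frac{s-\xi_k}{1-a_ks}.
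$$
We use the following standard facts on all-pass functions; see Ball et al. (1990).

**Lemma 1.** *Let $(A,C)$ be stable and observable, and let $Q=A^*QA+C^*C$. There is a square matrix function $\Theta(s)=D+sC(I-sA)^{-1}\tilde B$, unitary on $|s|=1$, with these properties.*

1. *The orthogonal complement in $\mathcal H^2$ of the columns of $C(I-sA)^{-1}$ is $\Theta\mathcal H^2$. This subspace determines the all-pass function $\Theta$ up to a constant unitary right factor.*
2. *$|\det\Theta(s)|=\prod_k|\beta_k(s)|$.*
3. *For $|s|,|s'|\le1$,*
$$
I-\Theta(s)\Theta(s')^*=(1-s\bar s')\,C(I-sA)^{-1}Q^{-1}(I-\bar s'A^*)^{-1}C^*. \tag{11}
$$

In coordinates where $Q=I$, one obtains $\tilde B$ and $D$ by making $\begin{bmatrix}A&\tilde B\\C&D\end{bmatrix}$ unitary.

Let $\Theta_\Lambda$ be the function associated with $(A,\Lambda^{-1/2}C)$, and let $\tilde\Delta=\Lambda^{-1/2}\Delta(A,C,\Lambda)\Lambda^{-1/2}$. By (11),
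$$
\Theta_\Lambda(rs_0)\Theta_\Lambda(rs_0)^*=I-(1-r^2)\tilde\Delta+o(1-r),\qquad r\uparrow1. \tag{12}
$$
Thus $\tilde\Delta$ is the delay matrix of $\Theta_\Lambda$ in the sense of Smith (1960). Taking determinants in (12) and using property 2 gives
$$
\operatorname{Tr}\tilde\Delta=\kappa. \tag{13}
$$

### 2.4 Non-degeneracy of the mode shapes

If the poles are distinct, then
$$
G(z)=\sum_{k=1}^n\frac{\alpha_k\,c_kb_k^T}{z-a_k} \tag{14}
$$
with nonzero amplitudes $\alpha_k$ and nonzero *mode shapes* $c_k\in\mathbb C^m$, $b_k\in\mathbb C^p$. Let
$$
\mathcal D(c_1,\dots,c_n)=\det\Big[\frac{c_k^*c_l}{1-\bar a_ka_l}\Big]_{k,l=1}^n .
$$
This is the Gram determinant of the functions $c_k/(1-a_ks)$, and it is positive.

**Definition 1.** Define $\varepsilon_k(c)\in(0,1]$ by
$$
\varepsilon_k(c)^2=\frac{\mathcal D(c_1,\dots,c_n)}{\max\{\mathcal D(c_1,\dots,c_{k-1},x,c_{k+1},\dots,c_n):x\in\mathbb C^m,\ \|x\|=\|c_k\|\}},
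$$
and define $\varepsilon_k(b)$ in the same way. The *non-degeneracy index* $\varepsilon$ of $G$ is the smallest of these $2n$ numbers.

In words, turning a single mode shape can enlarge the Gram determinant by a factor of at most $\varepsilon^{-2}$. The definition is modeled on the determinant-maximizing property of Fekete points. The index does not depend on the spectra, on the amplitudes, or on the lengths of the mode shapes.

## 3 Main results

We begin with the exact expression, which places no restriction on the mode shapes or on pole multiplicities.

**Theorem 1.** *Let Assumption 1 hold with $\Phi_u\equiv\Sigma$ and $\Phi_v\equiv\Lambda$. Let*
$$
P=APA^*+B\Sigma B^*,\qquad Q=A^*QA+C^*\Lambda^{-1}C.
$$
*Then, with $O$ and $R$ evaluated at $\zeta$,*
$$
\operatorname{AsCov}\hat G=\Sigma^{-T}\otimes OQ^{-1}O^*+(R^*P^{-1}R)^T\otimes\Lambda. \tag{15}
$$
*As an identity for the sum (8), this also holds for complex Hermitian $\Sigma,\Lambda>0$.*

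**Proof.** See Appendix A. ∎

Theorem 1 settles when a sensor helps. Let $\lambda_1=\Lambda_{11}$, and let $\varrho^Te_{1:m-1}$ be the best linear estimate of $e_m$ from the other noises.

**Corollary 1.** *In Theorem 1, let $p=1$ and $\Sigma=\sigma^2$, and suppose that $G_1$ has order $n$. With $O_1$ the first row of $O$,*
$$
\frac{\lambda_1\kappa}{\sigma^2}<\operatorname{AsVar}\hat G_1=\frac{\lambda_1\kappa+O_1Q^{-1}O_1^*}{\sigma^2}\le\frac{2\lambda_1\kappa}{\sigma^2}. \tag{16}
$$
*For $m\ge2$, adding sensor $m$ to the others leaves $\operatorname{AsVar}\hat G_1$ unchanged if $G_m=\varrho^TG_{1:m-1}$. Otherwise it strictly reduces the variance at all but at most $n-1$ frequencies in $(-\pi,\pi]$.*

**Proof.** Applying (13) to $(A^T,B^T)$ gives $R^*P^{-1}R=\kappa/\sigma^2$. This proves the equality, and the lower bound follows since $O_1(\zeta)\neq0$. For $m=1$, (13) gives $O_1Q^{-1}O_1^*=\lambda_1\kappa$.

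Block inversion of $\Lambda$ shows that sensor $m$ adds to $Q$ a positive multiple of the observability Gramian of the row $C_m-\varrho^TC_{1:m-1}$. The upper bound follows by induction. By controllability, this row vanishes exactly when $G_m=\varrho^TG_{1:m-1}$.

If the row is nonzero, $Q^{-1}$ decreases by at least $xx^*$ for some $x\ne0$. Since $(A,C_1)$ is observable, $O_1(z)x$ is a nonzero rational function, and it has at most $n-1$ finite zeros. ∎

**Remark 1.** The lower bound in (16) is the variance found by Everitt et al. (2015) for known poles and equal orders. The term $O_1Q^{-1}O_1^*/\sigma^2$ is the price of estimating the poles, and it is the only part that other sensors can reduce.

The next theorem describes how this price is divided among the channels. Let $W_0=W(\omega_0)$ and $\tilde W=W_0^{-1/2}WW_0^{-1/2}$. Suppose that
$$
\|\tilde W(\omega)-I\|\le\ell\,|e^{j\omega}-\zeta|,\qquad \|\tilde W(\omega)^{-1}-I\|\le\ell\,|e^{j\omega}-\zeta| \tag{17}
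$$
for all $\omega$. For Lipschitz positive definite spectra, one constant $\ell$ serves all $\omega_0$. For white spectra, $\ell=0$. The imbalance between the channels is measured by
$$
\chi=\max\{\operatorname{cond}\Phi_u(\omega_0),\ \operatorname{cond}\Phi_v(\omega_0)\}.
$$

**Theorem 2.** *Let Assumption 1 and (17) hold, and let the poles be distinct. Then*
$$
\Big\|W_0^{1/2}(\operatorname{AsCov}\hat G)W_0^{1/2}-\Big(\frac1m+\frac1p\Big)\kappa I\Big\|
\le\frac6d\log\Big[\chi\Big(1+\frac{4d\kappa}{\varepsilon}\Big)\Big]+8\ell\big(1+\log(1+\kappa)\big). \tag{18}
$$

**Proof.** See Appendix C. ∎

When the poles stay away from the unit circle, $\kappa$ is of order $n$. For fixed spectra, (4) can then fail at leading order only if $\varepsilon$ is exponentially small. We now show that this is rare.

**Assumption 2.** The poles are fixed, distinct and closed under conjugation. Real poles have real mode shapes, and conjugate poles have conjugate mode shapes. Choose one representative from each conjugate pair, together with all real poles. Given the other representatives among the $c_l$, each $c_k$ has a density on the unit ball of $\mathbb R^m$ or $\mathbb C^m$ that is at most $\varphi$ times the uniform density. The same holds for the $b_k$. The nonzero amplitudes are arbitrary, subject to $G$ being real.

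No independence between input and output mode shapes is required.

**Theorem 3.** *Under Assumption 2, for $0<t\le1$,*
$$
\Pr(\varepsilon<t)\le6(m+p)\,n\,\varphi\sqrt t .
$$

**Proof.** See Appendix D. ∎

**Corollary 2.** *Fix $m$, $p$, $\varphi$, a radius $\rho<1$, and Lipschitz positive definite spectra. There is a constant $c_0$ such that the following holds for all $n\ge2$. If Assumptions 1 and 2 hold and all $|a_k|\le\rho$, then with probability at least $1-1/n$, simultaneously at all frequencies,*
$$
\Big(1-c_0\frac{\log n}{n}\Big)V\le\operatorname{AsCov}\hat G\le\Big(1+c_0\frac{\log n}{n}\Big)V,
\qquad V=\Big(\frac1m+\frac1p\Big)\kappa\,\Phi_u^{-T}\otimes\Phi_v .
$$

**Proof.** We have $1-\rho\le d\le2$ and $n\frac{1-\rho}{1+\rho}\le\kappa\le n\frac{1+\rho}{1-\rho}$. By Theorem 3, $1/\varepsilon\le(6(m+p)n^2\varphi)^2$ with the stated probability. On this event the right side of (18) is $O(\log n)$, uniformly in $\omega_0$. ∎

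**Remark 2.** For $p=1$, the corollary gives
$$
\operatorname{AsVar}\hat G_1\approx\Big(1+\frac1m\Big)\frac{\kappa\,[\Phi_v]_{11}}{\Phi_u}.
$$
Two sensors remove a quarter of the single-sensor variance, three remove a third, and the limit is one half. To leading order, neither the noise levels of the other sensors nor the noise correlation matters.

**Remark 3.** Assumption 2 covers small perturbations of any system with distinct poles, in the spirit of smoothed analysis (Spielman and Teng, 2004). Normalize each mode shape $c_k^0$ to unit length and replace it by $(1-\tau)c_k^0+\tau g_k$, with independent representatives $g_k$ uniform on the unit ball. Do the same for the input mode shapes. Then one can take $\varphi=\tau^{-2\max(m,p)}$, and the proof above gives relative error $O(\log(n/\tau)/n)$. A perturbation of size $e^{-o(n)}$ therefore suffices.

**Remark 4.** Some condition on the mode shapes is necessary, since Corollary 1 exhibits useless sensors at every order. Also, $N\to\infty$ is taken first throughout. If some Hankel singular values are very small, (8) may describe the actual error only for very long records.

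## 4 Connection between MISO and SIMO

Transposing the Lyapunov equation for $P$ shows that (15) can be written
$$
\operatorname{AsCov}\hat G=\Sigma^{-T}\otimes\Delta(A,C,\Lambda)+\Delta(A^T,B^T,\Sigma^{-T})\otimes\Lambda. \tag{19}
$$
For real covariances, replacing $(G,\Sigma,\Lambda)$ by $(G^T,\Lambda^{-1},\Sigma^{-1})$ exchanges the two terms, up to the ordering of the entries. Corollary 1 therefore has an exact MISO counterpart. This quantifies, for state-space models, the benefit of extra inputs studied by Gevers et al. (2006).

For the module from input $l$ to output $i$,
$$
\operatorname{AsVar}\hat G_{il}=[\Sigma^{-1}]_{ll}\,[OQ^{-1}O^*]_{ii}+\Lambda_{ii}\,[R^*P^{-1}R]_{ll}.
$$
Additional sensors change only the first term. Additional inputs, uncorrelated with the existing ones, change only the second. For a scalar system the two terms are equal. Starting from such a system, and adding no new poles, neither sensors alone nor actuators alone can gain more than a factor of two.

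Together they can gain much more. In the regime of Corollary 2, with $m$ sensors and $m$ uncorrelated inputs, the variance of a module is asymptotically $1/m$ times its value in a scalar experiment with the same spectra in that channel.

## 5 Effect of input and noise spectra

For colored signals, (15) can be evaluated with the spectra frozen at the frequency of interest. No assumption on the mode shapes is needed.

**Theorem 4.** *Let Assumption 1 and (17) hold. Let $V_0$ be the right side of (15) with $\Sigma=\Phi_u(\omega_0)$ and $\Lambda=\Phi_v(\omega_0)$. Then*
$$
\big\|W_0^{1/2}(\operatorname{AsCov}\hat G-V_0)W_0^{1/2}\big\|\le8\ell\big(1+\log(1+\kappa)\big).
$$

**Proof.** See Appendix B. ∎

There is also an important colored case in which the formula is exact. In place of Assumption 1, consider the innovation model
$$
x(t+1)=Ax(t)+Bu(t)+Ke(t),\qquad y(t)=Cx(t)+e(t),\qquad u(t)=-Lx(t)+u_r(t).
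$$
Here $x$ is the state of the true one-step predictor. The setting includes open loop ($L=0$) and LQG control with added excitation. Let $H=I+OK$ and $T=[\,G\ \ H-I\,]$.

**Theorem 5.** *Let $(A,[B\ K],C)$ be minimal, and let $A$, $F=A-KC$ and $E=A-BL$ be stable. Let $u_r$ and $e$ be independent and white with positive definite covariances, and let $\Lambda=\operatorname{Cov}e$. Suppose that $A,B,K,C$ are all estimated by the optimally weighted direct prediction error method. Then*
$$
\operatorname{AsCov}\hat T=\Phi^{-T}\otimes OQ^{-1}O^*+(R^*P^{-1}R)^T\otimes\Phi_v .
$$
*Here $\Phi$ is the joint spectrum of $(u,e)$, $\Phi_v=H\Lambda H^*$, $R=(\zeta I-A)^{-1}[B\ K]$, $P=\operatorname{Cov}x(t)$, and $Q=F^TQF+C^T\Lambda^{-1}C$.*

**Proof.** See Appendix E. ∎

## 6 An example in closed form

### 6.1 Effect of the noise level

Let $n=2h$, $0<\rho<1$, $\Sigma=1$, $\Lambda=\operatorname{diag}(1,\lambda_2)$, and
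$$
G_1=\frac{z^{n-1}}{z^n-\rho^n},\qquad G_2=\frac{\rho^hz^{h-1}}{z^n-\rho^n}.
$$
The poles are $a_k=\rho e^{2\pi jk/n}$, with mode shapes $c_k=[1,\ (-1)^k]^T$. A discrete Fourier transform of the columns of $\Lambda^{-1/2}C(I-sA)^{-1}$, in modal coordinates, gives
$$
\frac1{1-\rho^ns^n}\begin{bmatrix}(\rho s)^l\\ \lambda_2^{-1/2}(\rho s)^{l'}\end{bmatrix},\qquad l=0,\dots,n-1,\quad l'=(l+h)\bmod n.
$$
These functions are orthogonal, with squared norms $(\rho^{2l}+\rho^{2l'}/\lambda_2)/(1-\rho^{2n})$. Also $\kappa=n(1-\rho^{2n})/|\zeta^n-\rho^n|^2$. Hence (16) becomes
$$
\frac{\operatorname{AsVar}\hat G_1}{\kappa}=1+\frac12\Big(\frac{\lambda_2}{\lambda_2+\rho^n}+\frac{\lambda_2}{\lambda_2+\rho^{-n}}\Big). \tag{20}
$$
The ratio stays near $3/2$ throughout $\rho^n\ll\lambda_2\ll\rho^{-n}$. The table compares it with the corresponding ratio in (3) for $\theta_1=\theta_2$ and $\lambda_1=\sigma^2=1$.

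| $\lambda_2$ | $10^{-4}$ | $10^{-2}$ | $1$ | $10^{2}$ | $10^{4}$ |
|---|---|---|---|---|---|
| $n=1$ | 1.000 | 1.010 | 1.500 | 1.990 | 2.000 |
| $n=40$, $\rho=0.8$ | 1.215 | 1.493 | 1.500 | 1.507 | 1.785 |

### 6.2 Sharpness of the bound

This system has $\varepsilon=1$. Indeed, in the basis $[1,\pm1]^T/\sqrt2$, the function $\Theta$ is diagonal with entries $(s^h\mp\rho^h)/(1\mp\rho^hs^h)$. Delete mode $k$ and evaluate at $\xi_k$. The entry in the direction of $c_k$ and the other entry then have moduli
$$
\frac{h\rho^{h-1}(1-\rho^2)}{1-\rho^n}\qquad\text{and}\qquad\frac{2\rho^h}{1+\rho^n}.
$$
Their ratio is $h\sinh x/\tanh(hx)\ge1$, where $x=\log(1/\rho)$. Formula (C.1) below gives $\varepsilon_k(c)=1$, and $\varepsilon_k(b)=1$ because $p=1$.

Now take $\omega_0=0$, $\rho\ge1/2$, $\rho^n\le1/4$ and $\lambda_2=\chi=\rho^{-2n}$. Then $\kappa\ge n$ and $d=1-\rho$. By (20), the left side of (18) is at least $0.39n$, whereas $(\log\chi)/d\le2.78n$. The error therefore exceeds $(\log\chi)/(8d)$. For fixed $\rho$, the other terms in (18) are $O(\log n)$. Hence the term $(6/d)\log\chi$ is optimal up to a constant factor.

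## 7 Conclusions

When common poles are estimated and the signals are white, the covariance of the frequency response is the sum of two explicit terms. Additional sensors reduce one of them, and additional uncorrelated inputs reduce the other. At high order, with poles away from the unit circle and non-degenerate mode shapes, each term is divided equally among the corresponding channels, also for fixed Lipschitz spectra. The scalar factor $2\kappa$ thus becomes $(1/m+1/p)\kappa$. In this regime the large-sample gain is set by the number of channels and hardly at all by their quality. How many samples are needed to realize the gain is not addressed here.

## A Proof of Theorem 1

We construct an orthonormal basis of the tangent space. The construction uses the unitary completion that is standard in the parametrization of all-pass systems (Hanzon et al., 2006). Two state matrices are allowed, for use in Appendix E.

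**Lemma 2.** *Let $F$ and $E$ be stable $n\times n$ matrices, with $(F,C)$ observable and $(E,B)$ controllable. Put*
$$
O=C(zI-F)^{-1},\quad R=(zI-E)^{-1}B,\quad Q=F^*QF+C^*C,\quad P=EPE^*+BB^*.
$$
*Define $\mathcal T$ by (6), with weight $W=I$, and let $\Theta$ be associated with $(F,C)$. Then*
$$
(X,Y)\mapsto OQ^{-1/2}X+\Theta(1/z)\,YP^{-1/2}R \tag{A.1}
$$
*is an isometry from $\mathbb C^{n\times p}\oplus\mathbb C^{m\times n}$, with the Frobenius norm, onto $\mathcal T$.*

**Proof.** Since $\Theta(1/z)=D+O\tilde B$, the image lies in $\mathcal T$.

The averages of $O^*O$ and $RR^*$ over the circle are $Q$ and $P$, and $\Theta$ is unitary there. So the two terms in (A.1) have norms $\|X\|_F$ and $\|Y\|_F$. After division by $s$, the columns of the first term lie in the column span of $C(I-sF)^{-1}$, and those of the second lie in $\Theta\mathcal H^2$. By Lemma 1 the terms are orthogonal. Thus (A.1) is an isometry.

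It remains to show that $\dim\mathcal T\le n(m+p)$. For any $n\times n$ matrix $Z$, the identity $ZE-FZ=(zI-F)Z-Z(zI-E)$ gives
$$
O(ZE-FZ)R+OZB-CZR=0.
$$
Hence $(X_1,X_2,X_3)=(ZE-FZ,\ ZB,\ -CZ)$ represents zero in (6). If this triple vanishes, then $ZE^kB=F^kZB=0$ for all $k$, and controllability gives $Z=0$. The parametrization (6) has $n^2+np+mn$ parameters and a kernel of dimension at least $n^2$, which proves the claim. ∎

Apply (8) to the images under (A.1) of the matrix units, and use $\operatorname{vec}(M_1XM_2)=(M_2^T\otimes M_1)\operatorname{vec}X$. The $X$ terms sum to $I\otimes OQ^{-1}O^*$. The $Y$ terms sum to $(R^*P^{-1}R)^T\otimes\Theta\Theta^*$, and $\Theta\Theta^*=I$. This is (15) for identity weights.

For general constant weights, $f\mapsto\Lambda^{-1/2}f\Sigma^{1/2}$ is an isometry onto the unweighted space built from $\Lambda^{-1/2}C$ and $B\Sigma^{1/2}$. It multiplies $\operatorname{vec}f$ by $W^{1/2}$. Transforming back gives (15). ∎

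## B Proof of Theorem 4

By the same change of variables, we may assume that $\Phi_u(\omega_0)$ and $\Phi_v(\omega_0)$ are identity matrices, so that $W=\tilde W$. Let $\{f_k\}$ be the unweighted orthonormal basis from Lemma 2. For $|z|=1$, set
$$
\begin{aligned}
\mathcal K(z)&=\sum_k\operatorname{vec}f_k(z)\,(\operatorname{vec}f_k(\zeta))^*\\
&=I\otimes O(z)Q^{-1}O(\zeta)^*+\big(R(\zeta)^*P^{-1}R(z)\big)^T\otimes\Theta(1/z)\Theta(s_0)^*.
\end{aligned}
$$
Applying (11) to $(A,C)$ and to $(A^T,B^T)$ gives $\|\mathcal K(z)\|\le4/|z-\zeta|$.

Fix a unit vector $x$ and put $g=\mathcal Kx\in\operatorname{vec}\mathcal T$. Then
$$
x^*\operatorname{vec}f(\zeta)=\frac1{2\pi}\int g^*\operatorname{vec}f\,d\omega\quad(f\in\mathcal T),\qquad
\frac1{2\pi}\int\|g\|^2d\omega=x^*V_0x\le2\kappa,
$$
where the inequality follows from (13) and (19). Splitting the circle at angular distance $\delta=\pi/(1+\kappa)$ from $\zeta$ gives
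$$
J:=\frac1{2\pi}\int|e^{j\omega}-\zeta|\,\|g\|^2d\omega\le2\kappa\delta+\frac1\pi\int_\delta^\pi\frac{8\pi}{\vartheta}\,d\vartheta\le8\big(1+\log(1+\kappa)\big).
$$

The first expression in (9), the Cauchy–Schwarz inequality and (17) yield
$$
x^*(\operatorname{AsCov}\hat G)x\le\frac1{2\pi}\int g^*W^{-1}g\,d\omega\le x^*V_0x+\ell J.
$$
Taking $\operatorname{vec}f=g$ in the second expression in (9) yields
$$
x^*(\operatorname{AsCov}\hat G)x\ge2x^*V_0x-\frac1{2\pi}\int g^*Wg\,d\omega\ge x^*V_0x-\ell J.
$$
The two bounds prove the theorem. ∎

## C Proof of Theorem 2

The main step is to show that the delay matrix is nearly a multiple of the identity.

**Lemma 3.** *Let $A=\operatorname{diag}(a_1,\dots,a_n)$ be stable with distinct entries. Let $C=[c_1\ \cdots\ c_n]$ have nonzero columns, with $\varepsilon_k(c)\ge\varepsilon$ for all $k$. Then, for every Hermitian $\Lambda>0$,*
$$
\Big\|\Lambda^{-1/2}\Delta(A,C,\Lambda)\Lambda^{-1/2}-\frac\kappa mI\Big\|\le\frac8{\pi d}\log\Gamma,\qquad
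\Gamma=\Big(1+\frac{4d\kappa}\varepsilon\Big)\operatorname{cond}\Lambda .
$$

**Proof.** Let $\Theta$ be the all-pass function of $(A,C)$, and $\Theta_k$ that of the pair with mode $k$ deleted. If $n=1$, take $\Theta_1=I$. Since the poles are distinct, $\Theta_k(\xi_k)$ is invertible.

*Step 1: deleting one mode.* The projection of $x/(1-a_ks)$ onto $\Theta_k\mathcal H^2$ is
$$
\frac{\Theta_k(s)\Theta_k(\xi_k)^*x}{1-a_ks}.
$$
Its squared norm, $\|\Theta_k(\xi_k)^*x\|^2/(1-|a_k|^2)$, is the squared distance from $x/(1-a_ks)$ to the span of the other modes. As a function of its $k$th argument, $\mathcal D$ is proportional to this squared distance. Therefore
$$
\varepsilon_k(c)=\frac{\|\Theta_k(\xi_k)^*c_k\|}{\|\Theta_k(\xi_k)\|\,\|c_k\|}. \tag{C.1}
$$

Put $\eta_k=\Theta_k(\xi_k)^*c_k/\|\Theta_k(\xi_k)^*c_k\|$. A function $f\in\mathcal H^2$ is orthogonal to mode $k$ exactly when $c_k^*f(\xi_k)=0$. Hence
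$$
\Theta\mathcal H^2=\Theta_k\{f\in\mathcal H^2:\eta_k^*f(\xi_k)=0\}.
$$
By the uniqueness in Lemma 1,
$$
\Theta=\Theta_k\,\big(I-\eta_k\eta_k^*+\beta_k\,\eta_k\eta_k^*\big)\,U_k \tag{C.2}
$$
for a constant unitary $U_k$.

*Step 2: conjugating a constant matrix.* Fix $X$ with $\|X\|\le1$, and let
$$
\Xi(s)=\Theta(s)^{-1}X\Theta(s).
$$
On the circle, $\|\Xi\|\le1$. In the closed disc, $\Xi$ can have poles only at the $\xi_k$. By (C.2), $\Xi-Z_k/\beta_k$ is analytic at $\xi_k$, where
$$
Z_k=U_k^*\eta_k\eta_k^*\,\Theta_k(\xi_k)^{-1}X\,\Theta(\xi_k)=\frac{U_k^*\eta_k\,c_k^*X\,\Theta(\xi_k)}{\|\Theta_k(\xi_k)^*c_k\|}.
$$
The inverse of $\Theta_k(\xi_k)$, which may be exponentially large, has canceled. Since $\|\Theta(\xi_k)\|\le\|\Theta_k(\xi_k)\|$, formula (C.1) gives $\|Z_k\|\le1/\varepsilon$.

The matrix function
$$
\Xi-\sum_kZ_k\big(1/\beta_k-\overline{\beta_k}\big)
$$
is harmonic in the disc and agrees with $\Xi$ on the circle. Its norm is therefore at most one, and so
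$$
\|\Xi(s)\|\le1+\frac1\varepsilon\sum_k\frac{1-|\beta_k(s)|^2}{|\beta_k(s)|}\le1+\frac1\varepsilon\sum_k\frac{(1-|a_k|^2)(1-|s|^2)}{|s-\xi_k|^2}.
$$
For fixed $s$, the maximum of the left side over $X$ is $\operatorname{cond}\Theta(s)$. It is attained by a rank-one $X$ that matches the extreme singular vectors.

If $|s|\le1$ and $|s-s_0|\le d/2$, then $1-|s|^2\le d$ and $|s-\xi_k|\ge|\zeta-a_k|/2$. Thus
$$
\operatorname{cond}\Theta(s)\le1+\frac{4d\kappa}\varepsilon\qquad(|s|\le1,\ |s-s_0|\le d/2). \tag{C.3}
$$

*Step 3: including the weight.* The conditions $c_k^*\Lambda^{-1/2}f(\xi_k)=0$ show that $\Theta_\Lambda\mathcal H^2=\Lambda^{1/2}\Theta\mathcal H^2$. Hence $M=\Theta_\Lambda^{-1}\Lambda^{1/2}\Theta$ and its inverse are both analytic on the closed disc.

On the circle, $M$ has the singular values of $\Lambda^{1/2}$. The maximum principle, applied to $M$ and $M^{-1}$, gives $\operatorname{cond}M\le(\operatorname{cond}\Lambda)^{1/2}$ throughout the disc. Since $\Theta_\Lambda=\Lambda^{1/2}\Theta M^{-1}$, it follows that $\operatorname{cond}\Theta_\Lambda\le\Gamma$ on the set in (C.3).

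*Step 4: passing to the boundary.* Write $s=s_0(1-w)/(1+w)$, where $w$ ranges over the half-disc $\operatorname{Re}w\ge0$, $|w|\le d/4$. Then $|s|\le1$ and $|s-s_0|\le2|w|\le d/2$. The function
$$
\psi(w)=\log\|\Theta_\Lambda(s)\|+\log\|\Theta_\Lambda(s)^{-1}\|
$$
is continuous on the half-disc and subharmonic inside it. It vanishes on the diameter and is at most $\log\Gamma$ on the semicircle.

At a real point $w\in(0,d/4)$, the harmonic measure of the semicircle is $(4/\pi)\arctan(4w/d)$. Consequently
$$
\psi(w)\le\frac{16w}{\pi d}\log\Gamma.
$$
For $w=(1-r)/(1+r)$ we have $s=rs_0$, and (12) gives
$$
\psi(w)=(1-r)\big(\lambda_{\max}(\tilde\Delta)-\lambda_{\min}(\tilde\Delta)\big)+o(1-r).
$$
Dividing by $1-r$ and letting $r\uparrow1$, we obtain
$$
\lambda_{\max}(\tilde\Delta)-\lambda_{\min}(\tilde\Delta)\le\frac8{\pi d}\log\Gamma.
$$
By (13), the eigenvalues of $\tilde\Delta$ have mean $\kappa/m$. The lemma follows. ∎

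To prove Theorem 2, let $V_0$ be as in Theorem 4. By (19),
$$
W_0^{1/2}V_0W_0^{1/2}=I_p\otimes\tilde\Delta_{\rm out}+\tilde\Delta_{\rm in}\otimes I_m,
$$
where the two normalized delay matrices belong to $(A,C,\Phi_v(\omega_0))$ and $(A^T,B^T,\Phi_u^{-T}(\omega_0))$.

In modal coordinates, the output columns of these pairs are nonzero multiples of the $c_k$ and the $b_k$, respectively. Lemma 3 shows that $\tilde\Delta_{\rm out}$ and $\tilde\Delta_{\rm in}$ differ from $(\kappa/m)I$ and $(\kappa/p)I$ by at most
$$
\frac8{\pi d}\log\Big[\chi\Big(1+\frac{4d\kappa}{\varepsilon}\Big)\Big]
$$
each. Since $16/\pi<6$, adding the error from Theorem 4 gives (18). ∎

## D Proof of Theorem 3

We use an elementary fact. If a measurable set meets every line in a fixed direction in length at most $\delta$, then its uniform probability in the unit ball of $\mathbb R^\nu$ is at most $\nu\delta/2$. This follows from Fubini's theorem, because the ball contains a double cone whose volume is $2/\nu$ times that of its equatorial section.

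Consider a conjugate pair of poles with indices $k,k'$, and condition on the other output mode shapes. A Gram determinant is the squared norm of an exterior product. Hence, with $x,y\in\mathbb C^m$ in positions $k,k'$,
$$
\mathcal D=\|\mathcal L(x,y)\|^2
$$
for a bilinear map $\mathcal L$ into a Hilbert space. This map is almost surely nonzero. As $\|c_k\|\le1$,
$$
\min\{\varepsilon_k(c),\varepsilon_{k'}(c)\}\ge\frac{\|\mathcal L(c_k,\bar c_k)\|}{\|\mathcal L\|}.
$$
Choose unit vectors $x_0,y_0$ at which $\|\mathcal L\|$ is attained. The component of $\mathcal L(x,y)/\|\mathcal L\|$ in the direction of $\mathcal L(x_0,y_0)$ is a scalar form $y^TMx$ with $\|M\|=1$. Both indices are therefore at least $|c_k^*Mc_k|$.

One of the Hermitian matrices $(M+M^*)/2$ and $(M-M^*)/(2j)$ has an eigenvalue of modulus at least $1/2$. Along any real line parallel to a corresponding unit eigenvector, the real or imaginary part of $c_k^*Mc_k$ is a quadratic with leading coefficient of modulus at least $1/2$. Such a quadratic has modulus below $t$ only within distance $\sqrt{2t}$ of one of its two complex roots. This happens on a set of length at most $4\sqrt{2t}$. With $\nu=2m$, the conditional probability that either index is below $t$ is at most
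$$
4\sqrt2\,m\varphi\sqrt t\le6m\varphi\sqrt t.
$$

For a real pole, the same argument with a linear map gives $\varepsilon_k(c)\ge|\mu^Tc_k|$ for a complex unit vector $\mu$. Either $\operatorname{Re}\mu$ or $\operatorname{Im}\mu$ has norm at least $1/\sqrt2$. The event $\varepsilon_k(c)<t$ thus confines $c_k$ to a slab of width $2\sqrt2\,t$, and has conditional probability at most $\sqrt2\,m\varphi t\le6m\varphi\sqrt t$.

The same bounds hold for the input mode shapes, with $p$ in place of $m$. A union bound completes the proof. ∎

## E Proof of Theorem 5

A variation $f$ of $T$ changes the prediction error by $-H^{-1}f\,[u^T\ e^T]^T$. Hence (6)–(8) apply to $T$, with $\bar B=[B\ K]$ in place of $B$ and $\Phi$ in place of $\Phi_u$. Put
$$
O_F=C(zI-F)^{-1},\quad R_E=(zI-E)^{-1}\bar B,\quad \bar L=\begin{bmatrix}L\\0\end{bmatrix},\quad S=I-\bar LR_E,
$$
and let $\Sigma=\operatorname{diag}(\operatorname{Cov}u_r,\Lambda)$. Then $\Phi=S\Sigma S^*$ and $P=EPE^T+\bar B\Sigma\bar B^T$. Direct multiplication gives
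$$
H^{-1}=I-O_FK,\qquad S^{-1}=I+\bar LR,\qquad H^{-1}O=O_F,\qquad RS=R_E.
$$
Therefore
$$
H^{-1}(OX_1R+OX_2+X_3R)S=O_F(X_1-X_2\bar L-KX_3)R_E+O_FX_2+X_3R_E.
$$

So $f\mapsto H^{-1}fS$ is an isometry onto the space (6) built from $O_F$ and $R_E$, with the constant weight $\Sigma^T\otimes\Lambda^{-1}$. The pair $(F,C)$ is observable and $(E,\bar B)$ is controllable. By Appendix A, the sum (8) for this space is
$$
\Sigma^{-T}\otimes O_FQ^{-1}O_F^*+(R_E^*P^{-1}R_E)^T\otimes\Lambda.
$$
Multiply on the left by $S^{-T}\otimes H$ and on the right by its adjoint. The identities $HO_F=O$ and $R_ES^{-1}=R$ then give the stated formula. ∎
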